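\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\LARGE \textbf{A Short Proof of Network Synchronization under Event-Triggered Pinning Impulses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of K.~Zhang's synchronization theorem for undirected networks with event-triggered pinning impulses, with one necessary correction. The nodes satisfy a one-sided Lipschitz condition, the impulsive gains lie in $(0,2)$, and each pinned error starts below its exponentially decaying threshold. A single nonnegative function is shown to be nonincreasing between impulses and to lose a known amount at each impulse. This excludes Zeno behavior and, under a spectral condition on the unpinned nodes, gives exponential synchronization. No inter-event time is estimated. The correction concerns a matrix inequality that the original proof uses but does not assume. A three-node example shows that the printed statement can fail without it, and our spectral condition is sharp for the class of node dynamics considered. The same function also treats an adaptive coupling strength, provided every connected component has a pinned node.
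\end{abstract}

\section{Introduction}\label{Sec1}

A complex dynamical network (CDN) is a family of dynamical systems coupled along the edges of a graph. Pinning control steers all of these systems to a common trajectory by acting on only some of them. For continuous feedback, the standard criteria come from a quadratic Lyapunov function and an eigenvalue condition on the coupling matrix (see, e.g., \cite{CLL,YCL,SC}).

Impulsive control replaces the continuous input by instantaneous corrections of the state. In event-triggered schemes, a correction is made when an error reaches a threshold (see, e.g., \cite{ZB}). The impulse times then depend on the solution, so there are two things to prove. The errors must converge, and the impulses must not accumulate in finite time, which is known as Zeno behavior.

Zhang \cite{Z} combined the two methods by giving each pinned node its own exponentially decaying threshold. His main result, \cite[Theorem~1]{Z}, asserts synchronization and the absence of Zeno behavior under a spectral condition on the unpinned nodes. Its proof first bounds the unpinned errors. It then uses this bound to estimate the growth of each pinned error, bounds every inter-event time from below by the root of a transcendental equation, and passes to the limit in that equation to reach a contradiction. The only other proof we know is the delay-free case of the work of Astri, Saleem, and Zhang \cite{ASZ} on actuation delays. It also proceeds from the unpinned errors to the growth of the pinned errors and then to the inter-event times. It obtains a uniform lower bound on these times under further hypotheses, including a common and sufficiently slow decay rate for the thresholds.

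In this article, both conclusions are read off from one inequality. The earlier proofs measure convergence by the error of the unpinned nodes, which does not register the impulses. We use the error of the whole network, from which every impulse removes a known amount. After the thresholds are added with suitable weights, we obtain a nonnegative function that never increases. Its boundedness gives the convergence, and its total decrease bounds the number of impulses. The ingredients are familiar. The total error and the Schur complement argument come from continuous pinning control \cite{CLL,YCL,SC}. Auxiliary triggering variables appear in the Lyapunov functions of \cite{PANT,G}, and counting steps by the decrease of a potential is a standard device. Our contribution is to combine them so that the whole inter-event analysis becomes unnecessary.

The statement in \cite{Z} needs one correction. Its proof uses $x^\top K\Gamma x\leq\|K\|\,x^\top\Gamma x$ for the matrices $K$ and $\Gamma$ introduced below. This holds when $\Gamma$ is symmetric and commutes with $K$, but not in general, as Chen \cite{C} observed in connection with \cite{YCL}. We show that the synchronization assertion itself can fail without this inequality. We therefore work with the best constant in place of $\|K\|$, and prove that the resulting criterion covers every choice of network and matrices for which the printed assertion is true. The assertion on Zeno behavior needs no correction.

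Section~\ref{Sec2} describes the network and the triggering rule. Section~\ref{Sec3} contains the short proof, the sharpness result, and the adaptive case. Section~\ref{Sec4} presents the counterexample, and Section~\ref{Sec5} concludes.

\emph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I_n$ (or $I$) for an identity matrix, and $\otimes$ for the Kronecker product. For a square matrix $P$, the relations $P>0$, $P<0$, and $P\leq0$ refer to the quadratic form $x^\top Px$. The largest eigenvalue of a symmetric matrix $P$ is $\lambda_{\max}(P)$.

\section{Problem Formulation}\label{Sec2}

As in \cite{Z}, the uncontrolled network is
\begin{equation}\label{network}
\dot x_i=f(t,x_i)+c\sum_{j=1}^N a_{ij}\Gamma x_j,\quad i=1,\dots,N,
\end{equation}
where $x_i\in\mathbb{R}^n$, $t\geq t_0$, $f$ is continuously differentiable, $c>0$, and $\Gamma>0$. The matrix $A=(a_{ij})$ is symmetric, with nonnegative off-diagonal entries and zero row sums. Hence
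\begin{equation}\label{laplacian}
\xi^\top A\xi=-\sum_{i<j}a_{ij}(\xi_i-\xi_j)^2\leq0,\quad \xi\in\mathbb{R}^N.
\end{equation}
The target is a solution $z$ of $\dot z=f(t,z)$.

\begin{assumption}\label{Assumption}
For some constant matrix $K$, all $t$, and all $x,y\in\mathbb{R}^n$,
\[
(x-y)^\top\big(f(t,x)-f(t,y)\big)\leq(x-y)^\top K\Gamma(x-y).
\]
\end{assumption}

Taking $y=0$ gives $z^\top\dot z\leq\|K\Gamma\|\|z\|^2+\|z\|\|f(t,0)\|$, so $z$ exists for all $t\geq t_0$. We denote by
\begin{equation}\label{gammastar}
\gamma_*=\max_{x\neq0}\frac{x^\top K\Gamma x}{x^\top\Gamma x}
\end{equation}
the least constant $\gamma$ such that $x^\top K\Gamma x\leq\gamma\,x^\top\Gamma x$ for all $x$.

Let $e_i=x_i-z$, $V_i=\|e_i\|^2$, and $V=\sum_{i=1}^NV_i$. The network \emph{synchronizes} if $V(t)\to0$ as $t\to\infty$. Nodes $1,\dots,l$ are pinned, where $1\leq l\leq N$. Pinned node $i$ has a gain $d_i$ and a threshold
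\[
h_i(t)=\alpha_i\exp(-\beta_i(t-t_0)),\quad \alpha_i,\beta_i>0.
\]
Its event times are defined by $t^{(i)}_0=t_0$ and
\[
t^{(i)}_{k+1}=\inf\big\{t>t^{(i)}_k:\ V_i(t)\geq h_i(t)\big\},
\]
with $\inf\emptyset=\infty$. The errors are left-continuous and obey
\begin{equation}\label{error}
\begin{aligned}
&\dot e_i=f(t,x_i)-f(t,z)+c\sum_{j=1}^Na_{ij}\Gamma e_j,\quad i\leq N,\\
&e_i(t^+)=(1-d_i)e_i(t),\quad t=t^{(i)}_k,\ k\geq1,\ i\leq l,
\end{aligned}
\end{equation}
where the first line holds between events. We always assume
\begin{equation}\label{standing}
V_i(t_0)<\alpha_i,\quad 0<d_i<2,\quad i=1,\dots,l.
\end{equation}
This includes the range $0<d_i<1$ of \cite{Z}.

The solution is built in the usual way. Follow the differential equation until some pinned nodes reach their thresholds, apply their jumps, and restart. Since $(1-d_i)^2<1$, all pinned nodes are strictly below their thresholds at every restart. This gives a unique solution on a maximal interval $[t_0,T)$, with finitely many events in each compact subinterval, and
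\begin{equation}\label{threshold}
V_i(t)\leq h_i(t),\quad i=1,\dots,l,
\end{equation}
with equality at the events of node $i$. If $T$ is finite, then either there are infinitely many events in $[t_0,T)$, which is \emph{Zeno behavior}, or $V$ is unbounded there.

Finally, let $e$ be the column vector formed by $e_1,\dots,e_N$, and split it into its pinned part $p$ and its unpinned part $q$. Let $\bar A=(a_{ij})_{i,j>l}$.

\section{Synchronization Criteria}\label{Sec3}

We begin with the main result. When $l=N$, conditions on $\bar A$ are regarded as satisfied.

\begin{theorem}\label{theorem}
Let Assumption~\ref{Assumption} and \eqref{standing} hold, and let $\gamma\geq\gamma_*$. Then the solution of \eqref{error} exists on $[t_0,\infty)$ and has no Zeno behavior. If, in addition,
\begin{equation}\label{condition}
\Lambda:=\gamma I_{N-l}+c\bar A<0,
\end{equation}
then $V(t)\to0$ exponentially, so the network synchronizes.
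\end{theorem}

\begin{proof}
Let $M=(\gamma I_N+cA)\otimes(\Gamma+\Gamma^\top)$. By Assumption~\ref{Assumption} and \eqref{gammastar}, between events we have
\begin{equation}\label{flow}
\dot V\leq e^\top Me.
\end{equation}
Choose a real number $\mu<\min_i\beta_i$ such that the unpinned block of $M+\mu I$, namely $\Lambda\otimes(\Gamma+\Gamma^\top)+\mu I$, is negative definite. Any sufficiently negative $\mu$ will do, and under \eqref{condition} we can take $\mu>0$. Then, for some $a>0$ and $b=\|M+\mu I\|$,
\[
\dot V+\mu V\leq-a\|q\|^2+2b\|p\|\|q\|+b\|p\|^2\leq\kappa\|p\|^2,
\]
where $\kappa=b+b^2/a$. Consider the nonnegative function
\[
U(t)=\exp(\mu(t-t_0))\bigg(V(t)+\kappa\sum_{i=1}^l\frac{h_i(t)}{\beta_i-\mu}\bigg).
\]
Between events, \eqref{threshold} gives
\[
\dot U=\exp(\mu(t-t_0))\bigg(\dot V+\mu V-\kappa\sum_{i=1}^lh_i\bigg)\leq0.
\]
An impulse on node $i$ at time $t$ lowers $V_i$ from $h_i(t)$ to $(1-d_i)^2h_i(t)$, and so lowers $U$ by
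\[
D_i(t)=d_i(2-d_i)\alpha_i\exp(-(\beta_i-\mu)(t-t_0))>0.
\]
Therefore, for all $t\in[t_0,T)$,
\begin{equation}\label{budget}
\exp(\mu(t-t_0))V(t)+\sum_{i=1}^l\ \sum_{t_0<t^{(i)}_k<t}D_i\big(t^{(i)}_k\big)\leq U(t_0).
\end{equation}
If $T$ were finite, every term of the double sum would be at least $\min_iD_i(T)>0$. Then \eqref{budget} would bound both $V$ and the number of events on $[t_0,T)$, contrary to the maximality of $T$. Thus $T=\infty$ and there is no Zeno behavior. Under \eqref{condition} we have $\mu>0$, and \eqref{budget} gives $V(t)\leq U(t_0)\exp(-\mu(t-t_0))\to0$.
\end{proof}

\begin{remark}
Inequality \eqref{budget} replaces the analysis in \cite[(13)--(23)]{Z}, and it compares with the earlier arguments as follows.
\begin{itemize}
\item Only $V$ is differentiated. No growth bound for an individual node, no inter-event time, and no limit along the event sequence is needed.
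\item Zeno behavior is excluded without \eqref{condition}, hence also for networks that do not synchronize.
\item Node $i$ receives at most $U(t_0)/D_i(t)$ impulses before time $t$. We do not claim a uniform lower bound on the inter-event times. None is asserted in \cite{Z}; see \cite{ASZ} for such a bound under further hypotheses.
\end{itemize}
\end{remark}

The criterion of \cite{Z} is the choice $\gamma=\|K\|$.

\begin{corollary}\label{corollary}
Let Assumption~\ref{Assumption} and \eqref{standing} hold. Suppose that $\gamma_*\leq\|K\|$, which is the case if $K$ is a multiple of the identity, or if $\Gamma$ is symmetric and commutes with $K$. If $\|K\|I_{N-l}+c\bar A<0$, then the network synchronizes exponentially and has no Zeno behavior.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{theorem} with $\gamma=\|K\|$. The inequality $\gamma_*\leq\|K\|$ is clear when $K$ is a multiple of the identity. In the second case, $K$ commutes with $\Gamma^{1/2}$, so
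\[
x^\top K\Gamma x=(\Gamma^{1/2}x)^\top K(\Gamma^{1/2}x)\leq\|K\|\,x^\top\Gamma x.\qedhere
\]
\end{proof}

The hypothesis $\gamma_*\leq\|K\|$ is exactly the inequality used in the last step of \cite[(13)]{Z}. It holds in the example of \cite{Z}, where $K$ is a multiple of the identity. The next result is not needed for Theorem~\ref{theorem}. It shows that nothing has been lost by working with $\gamma_*$.

\begin{proposition}\label{sharp}
Fix $A$, $l<N$, $c$, $\Gamma$, and $K$ such that $\gamma_*I_{N-l}+c\bar A$ is not negative definite. Then some linear $f$ satisfies Assumption~\ref{Assumption} with this $K$ and has the following property. For all $\alpha_i,\beta_i>0$ and $d_i\in(0,2)$, there is an initial state satisfying \eqref{standing} from which the network does not synchronize.
\end{proposition}

\begin{proof}
Let $\lambda=\lambda_{\max}(\bar A)$, with unit eigenvector $v$, and let $H$ be the symmetric part of $(K+c\lambda I_n)\Gamma$. At a maximizer $x$ in \eqref{gammastar},
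\[
x^\top Hx=(\gamma_*+c\lambda)\,x^\top\Gamma x\geq0.
\]
Hence $H$ has an eigenvalue $\nu\geq0$, with a unit eigenvector $w$. Set $f(t,x)=(H-c\lambda\Gamma)x$. Then $x^\top f(t,x)=x^\top K\Gamma x$, so Assumption~\ref{Assumption} holds, and the solution is global by Theorem~\ref{theorem}.

The scalar $y=(v\otimes w)^\top q$ has no jumps. Since
\[
(v\otimes w)^\top\big(I\otimes(H-c\lambda\Gamma)+c\bar A\otimes\Gamma\big)=\nu(v\otimes w)^\top,
\]
it satisfies $\dot y=\nu y+g$, where the input $g$ from the pinned nodes obeys $|g|\leq c\|A\|\|\Gamma\|\|p\|$. By \eqref{threshold},
\[
\int_{t_0}^\infty|g(s)|\,\mathrm{d}s\leq G:=2c\|A\|\|\Gamma\|\sum_{i=1}^l\frac{\sqrt{\alpha_i}}{\beta_i}.
\]
Take $p(t_0)=0$ and $q(t_0)=(G+1)\,v\otimes w$. Variation of constants gives $y(t)\geq\exp(\nu(t-t_0))(y(t_0)-G)\geq1$ for all $t\geq t_0$.
\end{proof}

\begin{remark}
Fix $A,l,c,\Gamma,K$ with $\|K\|I_{N-l}+c\bar A<0$, as in \cite[Theorem~1]{Z}. If $\gamma_*I_{N-l}+c\bar A<0$, then Theorem~\ref{theorem} proves all the conclusions of that theorem. Otherwise, Proposition~\ref{sharp} provides a counterexample to it. Thus Theorem~\ref{theorem} covers precisely the data for which the printed assertion holds for every admissible $f$. Its case $l=N$ also contains \cite[Corollary~1]{Z}.
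\end{remark}

We next turn to the adaptive coupling strength of \cite{Z}, where $c$ in \eqref{error} evolves according to
\begin{equation}\label{adaptive}
\dot c=\zeta\sum_{j=l+1}^Ne_j^\top\Gamma e_j,\quad c(t_0)\geq0,\quad\zeta>0.
\end{equation}
We assume $\bar A<0$, which the proof of \cite[Theorem~2]{Z} also uses. By \eqref{laplacian}, this means that every connected component of the graph contains a pinned node.

\begin{theorem}\label{theorem2}
Let Assumption~\ref{Assumption} and \eqref{standing} hold, with $l<N$ and $\bar A<0$. Then the solution of \eqref{error} and \eqref{adaptive} exists on $[t_0,\infty)$ and has no Zeno behavior, $c(t)$ has a finite limit, and the network synchronizes.
\end{theorem}

\begin{proof}
For $s\geq0$, put $M_s=(\gamma_*I_N+sA)\otimes(\Gamma+\Gamma^\top)$. Since $A\leq0$, inequality \eqref{flow} holds with $M=M_s$ whenever $c(t)\geq s$. The proof of Theorem~\ref{theorem} uses the differential equation only through \eqref{flow}.

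As $c$ is nondecreasing, we may take $s=0$ for all times. Then \eqref{budget} bounds $V$ and the number of events on bounded intervals, and \eqref{adaptive} bounds $c$ there. So the solution is global and has no Zeno behavior.

Now fix $s>0$ with $\gamma_*I_{N-l}+s\bar A<0$. If $c$ never reaches $s$, it is bounded. If it does, then from that time on the function $U$ built from $M_s$ and some $\mu>0$ is nonincreasing. In that case $V$ decays exponentially, and $c$ is again bounded by \eqref{adaptive}. Hence $c$ has a finite limit.

It follows from \eqref{adaptive} and $\Gamma>0$ that $\|q\|^2$ is integrable on $[t_0,\infty)$. By \eqref{threshold}, so is $\|p\|^2$, and therefore so is $V$. Finally, $\dot V\leq LV$ between events, with $L=\|M_0\|$, and impulses decrease $V$. Thus $V(t)\leq\exp(L)V(r)$ for $t\geq t_0+1$ and $r\in[t-1,t]$, which gives
\[
V(t)\leq\exp(L)\int_{t-1}^tV(r)\,\mathrm{d}r\to0.\qedhere
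\]
\end{proof}

\begin{remark}
In \cite[Remark~3]{Z}, the coupling strength is capped in order to keep it bounded and to exclude Zeno behavior. Theorem~\ref{theorem2} shows that no cap is needed for either purpose. Its proof also dispenses with the second Lyapunov function and the appeal to Barbalat's lemma in \cite{Z}.
\end{remark}

\section{An Example}\label{Sec4}

This section shows that the second case in Remark~2 does occur. Take $n=2$, $N=3$, and $l=1$. Join node 1 to nodes 2 and 3 by edges of weight one, and leave nodes 2 and 3 unjoined, so that $\bar A=-I_2$. Let $f(t,x)=Fx$, with
\[
F=\begin{bmatrix}0&5\\5&0\end{bmatrix},\quad
K=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
\Gamma=\begin{bmatrix}1&0\\0&9\end{bmatrix}.
\]
For $\xi\in\mathbb{R}^2$ we have $\xi^\top F\xi=10\xi_1\xi_2=\xi^\top K\Gamma\xi$, so Assumption~\ref{Assumption} holds. Here $\|K\|=1$, whereas
\[
\gamma_*=\max_{\xi\neq0}\frac{10\xi_1\xi_2}{\xi_1^2+9\xi_2^2}=\frac53.
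\]
The criterion printed in \cite{Z} asks for $c>1$, and Theorem~\ref{theorem} asks for $c>5/3$.

Whatever control acts on node 1,
\[
\frac{\mathrm{d}}{\mathrm{d}t}(x_2-x_3)=(F-c\Gamma)(x_2-x_3).
\]
For $1<c\leq5/3$, the symmetric matrix $F-c\Gamma$ has determinant $9c^2-25\leq0$, and hence a nonnegative eigenvalue. For instance, if $c=21/16$ and $x_2(t_0)-x_3(t_0)=(5,2)^\top$, then
\[
x_2(t)-x_3(t)=\exp\big(\tfrac{11}{16}(t-t_0)\big)(5,2)^\top.
\]
The printed criterion is satisfied, but no choice of thresholds or gains synchronizes the network.

For $c=2$ and $\gamma=\gamma_*$, on the other hand, the largest eigenvalue of $\Lambda\otimes(\Gamma+\Gamma^\top)$ is $-2/3$. Under \eqref{standing}, inequality \eqref{budget} then gives $V(t)=O(\exp(-\mu t))$ for every $0<\mu<\min\{2/3,\beta_1\}$.

\section{Conclusions}\label{Sec5}

Synchronization and the absence of Zeno behavior under the event-triggered pinning impulses of \cite{Z} have been derived from the single inequality \eqref{budget}. The spectral condition has been stated with the constant $\gamma_*$, which recovers the original criterion when $\gamma_*\leq\|K\|$ and is sharp under Assumption~\ref{Assumption}. The same argument has shown that the adaptive coupling strength stays bounded when every connected component has a pinned node. It would be of interest to adapt this counting argument to actuation delays, where the amount removed by an impulse is no longer determined by the threshold.

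\begin{thebibliography}{10}

\bibitem{CLL}
T. Chen, X. Liu, and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Transactions on Circuits and Systems I: Regular Papers}, vol. 54, no. 6, pp. 1317--1326, 2007.

\bibitem{YCL}
W. Yu, G. Chen, and J. L\"u, ``On pinning synchronization of complex dynamical networks,'' \emph{Automatica}, vol. 45, pp. 429--435, 2009.

\bibitem{SC}
Q. Song and J. Cao, ``On pinning synchronization of directed and undirected complex dynamical networks,'' \emph{IEEE Transactions on Circuits and Systems I: Regular Papers}, vol. 57, no. 3, pp. 672--680, 2010.

\bibitem{ZB}
K. Zhang and E. Braverman, ``Event-triggered impulsive control for nonlinear systems with actuation delays,'' \emph{IEEE Transactions on Automatic Control}, vol. 68, no. 1, pp. 540--547, 2023.

\bibitem{Z}
K. Zhang, ``Synchronization of complex dynamical networks via event-triggered pinning impulses,'' arXiv:2402.18024, 2024.

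\bibitem{ASZ}
E. Astri, H. Saleem, and K. Zhang, ``Event-triggered pinning impulsive control of complex networks with actuation delays: Stability analysis and Zeno-free conditions,'' arXiv:2608.24074, 2026.

\bibitem{PANT}
R. Postoyan, A. Anta, D. Ne\v{s}i\'c, and P. Tabuada, ``A unifying Lyapunov-based framework for the event-triggered control of nonlinear systems,'' arXiv:1108.5504, 2011.

\bibitem{G}
A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' arXiv:1301.2182, 2013.

\bibitem{C}
T. Chen, ``On complex networks with pinning controllers,'' arXiv:2308.02497, 2023.

\end{thebibliography}
\end{document}
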